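# Single-User Source Power in the Energy Harvesting Diamond Channel: A Counterexample and Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Gurakan and Ulukus that the source of an energy harvesting cooperative diamond channel can always use its single-user optimal power sequence without loss of throughput. The theorem is false as stated, so it has no proof at full strength. First, we give a two-slot counterexample, and show that counterexamples exist whenever there are at least two slots and the relays have unequal noise variances. Second, we prove that some optimal policy always spends source energy at least as early as the single-user sequence. Averaging this policy recovers the original conclusion if the relay noise variances are equal, or if both relays have front-loaded (for example, non-increasing) energy arrivals. Finally, we determine the worst-case loss of the single-user sequence over all noise variances and arrivals; it is below 0.266 bits per slot. The proofs are elementary and use no Lagrange multipliers.**

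## I. INTRODUCTION

We study the diamond channel of [1]. A source reaches two relays over a Gaussian broadcast channel, and the relays reach the destination over a Gaussian multiple access channel with common data. All three transmitters run on harvested energy whose arrivals are known in advance. Theorem 1 of [1] asserts that some throughput-optimal policy gives the source the power sequence that it would use on a single-user link. Our aim was a simpler proof of this assertion. It turns out to be false, so we disprove it and give short proofs of what can take its place.

The assertion has true precedents in smaller networks. The single-user sequence is derived in [2]. It is the optimal total power for a broadcast channel [3], and the optimal source power with one full-duplex relay [4, Lemma 3.1]. It can be suboptimal with one relay on a prescribed half-duplex schedule, because data may be needed early [4, Section IV]. In our counterexample, the relay energy arrivals create a similar need. For a half-duplex, battery-powered relay, [5] shows that the source may still exhaust its energy at the breakpoints of the single-user sequence. Two half-duplex relays are treated in [6]. We know of no earlier counterexample to the theorem of [1].

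Two of our tools come from this literature. Comparing policies at the single-user breakpoints follows [4], [5]. The exchange in Lemma 1, which moves the weaker receiver's bits if there are any and the stronger receiver's otherwise, is used for single-hop broadcasting in [7]. The same case distinction appears with multipliers in [1, Lemma 6], which is the closest predecessor of our Theorem 2. The only result we import is the description of the single-user sequence.

We first show that the assertion can fail for every horizon of at least two slots and every pair of unequal relay noise variances (Theorem 1). Next, we prove a weaker structural property that holds without restrictions (Theorem 2). From it, we deduce the original conclusion for front-loaded relay arrivals and for equal relay noise variances (Theorem 3). Finally, we find the exact worst-case loss from using the single-user sequence (Theorem 4).

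## II. SYSTEM MODEL

The model is that of [1]. There are $N$ unit slots. In slot $i$, the source, top relay and bottom relay harvest $E_{si},E_{ti},E_{bi}\ge0$ and use powers $P_{si},\bar P_{ti},\bar P_{bi}$. The relays receive at rates $r_{ti},r_{bi}$ and forward at rates $\bar r_{ti},\bar r_{bi}$. All variables are non-negative. The noise variances are $0<\sigma_1^2\le\sigma_2^2$ at the top and bottom relays, and $\sigma_3^2>0$ at the destination. Logarithms are to base 2, and $f(x)=\frac12\log(1+x)$.

The least source power that supports a rate pair is

$$g(r_t,r_b)=\sigma_1^2\,(4^{r_t+r_b}-1)+(\sigma_2^2-\sigma_1^2)(4^{r_b}-1). \tag{1}$$

Let $U_i\in[0,\bar P_{ti}]$ be the power that the top relay devotes to the common data; it is written $\beta_i\bar P_{ti}$ in [1]. The capacity regions of the two hops require, in every slot,

$$g(r_{ti},r_{bi})\le P_{si}, \tag{2}$$

$$\bar r_{ti}\le f\big((\bar P_{ti}-U_i)/\sigma_3^2\big), \tag{3}$$

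$$\bar r_{ti}+\bar r_{bi}\le f\Big(\big(\bar P_{ti}+\bar P_{bi}+2\sqrt{U_i\bar P_{bi}}\big)/\sigma_3^2\Big). \tag{4}$$

These constraints are convex, since $g$ is convex, $\sqrt{uv}$ is concave, and $f$ is concave and increasing. Energy and data causality require, for every $k$,

$$\sum_{i\le k}P_{si}\le\sum_{i\le k}E_{si},\qquad \sum_{i\le k}\bar P_{ti}\le\sum_{i\le k}E_{ti},\qquad \sum_{i\le k}\bar P_{bi}\le\sum_{i\le k}E_{bi}, \tag{5}$$

$$\sum_{i\le k}\bar r_{ti}\le\sum_{i\le k}r_{ti},\qquad \sum_{i\le k}\bar r_{bi}\le\sum_{i\le k}r_{bi}. \tag{6}$$

The throughput is $T=\sum_i(\bar r_{ti}+\bar r_{bi})$. We write $T^*$ for its maximum over the compact set defined by (2)–(6). Raising $r_{ti}$ until (2) is tight preserves feasibility and throughput, so we may assume equality in (2) when convenient.

The *single-user sequence* $P_1,\dots,P_N$ consists of the slopes of the greatest convex minorant of the points $(k,\sum_{i\le k}E_{si})$, $0\le k\le N$ [2]. It is therefore non-decreasing and satisfies $\sum_{i\le k}P_i\le\sum_{i\le k}E_{si}$. The times $k$ at which equality holds include $0$ and $N$. They divide the slots into blocks, which we call *epochs*, and $P_i$ is constant on each epoch.

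Let $T_{\rm su}$ be the maximum throughput when $P_{si}=P_i$ for all $i$, with every other variable optimized. Theorem 1 of [1] is the assertion that $T_{\rm su}=T^*$ always.

Finally, let $W(u,v)=u+v+2\sqrt{uv}$. From (1), (2) and (4),

$$r_{bi}\le f(P_{si}/\sigma_2^2),\qquad \bar r_{ti}+\bar r_{bi}\le f\big(W(\bar P_{ti},\bar P_{bi})/\sigma_3^2\big). \tag{7}$$

## III. COUNTEREXAMPLE AND OPTIMAL SOURCE PROFILE

We begin with an instance that can be checked by hand.

**Example 1** *Let $N=2$, $\sigma_1^2=\sigma_3^2=1$, $\sigma_2^2=400$, and*

$$\mathbf E_s=(4000,0),\qquad \mathbf E_t=(0,400),\qquad \mathbf E_b=(9,0).$$

*Then $T_{\rm su}\le\frac12\log3180<\frac12\log4010\le T^*$.*

**Proof:** In slot 1, let the source send $f(9)$ bits to the bottom relay with power $3600$, and let that relay forward them with power $9$. In slot 2, let the source send $f(400)$ bits to the top relay with power $400$, and let that relay forward them with power $400$. Set all other variables to zero. This policy is feasible and delivers $f(9)+f(400)=\frac12\log4010$.

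The single-user sequence is $(2000,2000)$. Consider any policy with $P_{s1}\le2000$. The top relay has no energy in slot 1, so $\bar r_{t1}=0$. By (6) and (7), $\bar r_{b1}\le f(2000/400)=f(5)$. By (7), slot 2 delivers at most $f(W(400,9))=f(529)$. Hence $T\le\frac12\log(6\cdot530)=\frac12\log3180$. ∎

The zero arrivals are inessential. If each is replaced by $0.1$, the same estimates give $T_{\rm su}\le\frac12\log(1.1\cdot6.01\cdot531)<\frac12\log4010$.

Nor can any other source power sequence be optimal regardless of the relay arrivals. If we change $\mathbf E_t$ to $(4000,0)$, the top relay alone delivers $2f(2000)$. Since (1), (2) and (6) give $T\le f(P_{s1})+f(P_{s2})$, the only optimal source sequence is then $(2000,2000)$.

The example also locates the error in [1]. Every optimal policy in Example 1 has $P_{s1}>2000>P_{s2}$, contrary to [1, Lemma 7], which says that the source power cannot decrease. Case 2 of that proof postpones data and energy of the bottom relay without checking the sum-rate constraint (4) in the later slot. In the policy above, postponing $\delta$ bits releases $10(1-4^{-\delta})$ units of that relay's energy. Sending them alongside the top relay's data takes $401(4^{\delta}-1)$ units.

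A large ratio of noise variances is not needed either. The following theorem is proved in the Appendix.

**Theorem 1** *For every $N\ge2$, every $\sigma_1^2<\sigma_2^2$ and every $\sigma_3^2$, there are energy arrivals for which $T_{\rm su}<T^*$.*

Although the source cannot always postpone data, sending data earlier never violates (6). The next lemma says when this costs no extra energy.

**Lemma 1** *Let $r,r'$ be rate pairs with $g(r)<g(r')$. There is $e\in\{(1,0),(0,1)\}$ such that, for all small $\delta>0$, we have $r'-\delta e\ge0$ and*

$$0<g(r+\delta e)-g(r)\le g(r')-g(r'-\delta e).$$

**Proof:** By (1),

$$\frac{\partial g}{\partial r_b}=(g+\sigma_2^2)\ln4,\qquad 0<\frac{\partial g}{\partial r_t}\le(g+\sigma_1^2)\ln4, \tag{8}$$

and the last inequality is an equality when $r_b=0$. If $r'_b>0$, take $e=(0,1)$. Otherwise $r'_t>0$, and we take $e=(1,0)$. In both cases, the derivative of $g$ along $e$ is positive at $r$ and strictly larger at $r'$. ∎

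**Theorem 2** *For all noise variances and energy arrivals, some optimal policy satisfies*

$$\sum_{i\le k}P_{si}\ge\sum_{i\le k}P_i,\qquad \forall k. \tag{9}$$

*In each epoch, this policy spends exactly as much source energy as the single-user sequence.*

**Proof:** Let $D_k=\sum_{i\le k}(P_{si}-P_i)$. By compactness, we can choose an optimal policy that maximizes $\sum_kD_k$, and we take (2) to be tight. This policy spends all the source energy, since otherwise we could raise $P_{sN}$. Thus $D_0=D_N=0$.

Suppose that the minimum of $D$ is negative, and let $k$ be the first index attaining it. Then $D_{k-1}>D_k\le D_{k+1}$, so

$$P_{sk}<P_k\le P_{k+1}\le P_{s,k+1}.$$

Also, $D_k<0$ implies that the source has energy left after slot $k$. By Lemma 1, we can move a small amount of source data, together with a small amount $\epsilon>0$ of source energy, from slot $k+1$ to slot $k$ while keeping (2) and (5). The relays only receive data earlier, so their transmissions remain feasible and the policy remains optimal. But $\sum_kD_k$ has grown by $\epsilon$, a contradiction.

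This proves (9). At an epoch boundary, (5) gives the reverse inequality. ∎

### A. Exact Optimality

By Theorem 2, the assertion of [1] can fail only through the distribution of energy inside an epoch. We now give two cases in which that distribution can be made uniform.

Call a relay's arrivals *front-loaded* if, for every epoch of length $n$ and every $j\le n$, the first $j$ slots bring at least a fraction $j/n$ of that relay's harvest in the epoch. Non-increasing arrivals are front-loaded, which covers constant harvesting and a single initial charge. If the source arrivals are non-decreasing, every epoch is one slot and the condition is automatic.

**Theorem 3** *We have $T_{\rm su}=T^*$ if (a) the arrivals of both relays are front-loaded, or (b) $\sigma_1^2=\sigma_2^2$.*

**Proof:** Start from the policy of Theorem 2. To *average* a variable means to replace it by its mean over each epoch. Its partial sums are then unchanged at epoch boundaries and linear between them. Averaging turns $P_{si}$ into $P_i$.

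(a) Average all the variables. The throughput is unchanged, and (2)–(4) hold by convexity. Constraints (5) and (6) still hold at epoch boundaries. Inside an epoch, (6) holds because both sides are linear. The relay constraints in (5) hold because each relay's cumulative harvest lies on or above its chord over the epoch.

(b) Now $g$ depends only on the sum rate. Relabel all top data as bottom data on both hops, and keep $U_i=\bar P_{ti}$ from now on. This preserves feasibility and throughput, and (3)–(4) reduce to

$$x_i\triangleq\sigma_3^2(4^{\bar r_{bi}}-1)\le W_i\triangleq W(\bar P_{ti},\bar P_{bi}).$$

Suppose that $x_k>x_{k+1}$. Let both relays postpone a fraction $(x_k-x_{k+1})/W_k$ of their slot-$k$ power to slot $k+1$. The function $W$ is homogeneous of degree one, and superadditive by the Cauchy–Schwarz inequality. Hence $W_k$ falls by $x_k-x_{k+1}$, and $W_{k+1}$ rises by at least as much. We may therefore interchange $\bar r_{bk}$ and $\bar r_{b,k+1}$. Causality is preserved, since the relays only postpone energy and data. After finitely many interchanges, $\bar r_{bi}$ is non-decreasing.

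Now average the source variables only, which preserves (2) by convexity. On each epoch, the cumulative forwarded data is convex and the cumulative received data is linear. Since (6) holds at both ends, it holds throughout. ∎

Theorems 1 and 3 together show that, for $N\ge2$, the assertion of [1] holds for all arrivals if and only if $\sigma_1^2=\sigma_2^2$.

### B. Worst-Case Loss

The reduced problem [1, (14)] has value $T_{\rm su}$. We now determine how far this can be from the optimum.

**Theorem 4** *For all noise variances and energy arrivals,*

$$T^*-T_{\rm su}\le\Gamma_N\triangleq\max_{m\in\{1,\dots,N\}}\frac m2\log\frac Nm\le\frac{\log e}{2e}\,N<0.266\,N. \tag{10}$$

*For each $N$, the supremum of $T^*-T_{\rm su}$ over all noise variances and arrivals equals $\Gamma_N$.*

**Proof:** Take the policy of Theorem 2, and let $S$ be the set of slots with $P_{si}>P_i$. If $S$ is empty, the two sequences coincide and there is no loss. Otherwise, let $m=|S|$. An epoch with $P_i=0$ contains no slot of $S$. On any other epoch, the ratios $P_{si}/P_i$ sum to the length of the epoch. Hence $\sum_{i\in S}P_{si}/P_i\le N$.

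In each slot $i\in S$, remove $\ell_i=\frac12\log(P_{si}/P_i)$ bits from the source rates, or all bits if there are fewer. Remove bottom bits first. By (8), $\ln g$ decreases at a rate of at least $\ln4$ per removed bit as long as $g>0$. The new rates therefore need power at most $4^{-\ell_i}P_{si}=P_i$, and the source can use the single-user sequence in every slot.

If a relay loses $L$ incoming bits in total, cancel the first $L$ bits that it forwards, or all of them if there are fewer. This only lowers the rates in (3)–(4). It replaces each cumulative forwarded amount $R$ by $\max\{R-L,0\}$, so (6) holds. By the concavity of the logarithm,

$$T^*-T_{\rm su}\le\sum_{i\in S}\ell_i\le\frac m2\log\frac Nm.$$

The rest of (10) follows from $y\log(1/y)\le(\log e)/e$.

For sharpness, fix $1\le m<N$ and put $n=N-m$; the term $m=N$ in (10) is zero. For $B,M\ge1$, take $\sigma_1^2=\sigma_3^2=1$, $\sigma_2^2=nM$, and

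$$E_{s1}=nM(mB+1),\qquad E_{b1}=mB,\qquad E_{t,m+1}=nM,$$

with no other arrivals. As in Example 1, we can send $f(B)$ bits through the bottom relay in each of the first $m$ slots, and $f(M)$ bits through the top relay in each of the last $n$. Thus $T^*\ge mf(B)+nf(M)$.

The single-user power is $E_{s1}/N$, and the top relay is silent in the first $m$ slots. Applying (7), with the concavity and monotonicity of $f\circ W$ in the last $n$ slots, gives

$$T_{\rm su}\le m\,f\big((mB+1)/N\big)+n\,f\big(W(M,mB/n)\big).$$

Letting $M\to\infty$ and then $B\to\infty$, the difference between the two bounds tends to $\frac m2\log\frac Nm$. ∎

## IV. CONCLUSION

We showed that the optimal source power in the cooperative diamond channel can depend on the relay energy arrivals, contrary to Theorem 1 of [1]. A single exchange argument shows that the single-user sequence always assigns an optimal amount of energy to each of its epochs. Averaging then proves its optimality when both relays have front-loaded arrivals or their noise variances are equal. In general it loses at most $\Gamma_N<0.266N$ bits, and $\Gamma_N$ is the best bound that depends only on $N$.

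## V. APPENDIX: PROOF OF THEOREM 1

It suffices to treat $N=2$, since we can prepend slots in which no node harvests energy. By rescaling the source and relay energies separately, we may take $\sigma_1^2=\sigma_3^2=1$ and $\sigma_2^2=1+\rho$ with $\rho>0$. For $x>2$, put $M=x^2/2-1$ and

$$\mathbf E_s=(2x-2+\rho,\,0),\qquad \mathbf E_t=(0,M),\qquad \mathbf E_b=(1,0).$$

The source can send the pairs $(\frac12\log\frac x2,\frac12)$ and $(\frac12\log x,0)$, with powers $x-1+\rho$ and $x-1$. The bottom relay forwards its $\frac12=f(1)$ bits in slot 1. The top relay forwards its $\frac12\log\frac{x^2}{2}=f(M)$ bits in slot 2. Hence $T^*\ge\log x$.

Suppose that a policy with the single-user powers $P_1=P_2=x-1+\rho/2$ also has $T\ge\log x$, that is, $4^T\ge x^2$. Put $u=2-4^{\bar r_{b1}}$. The top relay has no energy in slot 1, so $\bar r_{t1}=0$ and (4) gives $1-u\le\bar P_{b1}$. Therefore $0\le u\le1$ and $\bar P_{b2}\le u$.

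On the first hop, (2) reads

$$4^{r_{ti}+r_{bi}}\le x+\rho/2-\rho\,(4^{r_{bi}}-1).$$

By (6), we have $4^{r_{b1}}-1\ge1-u$, and the source sends at least $T$ bits in total. Multiplying the bounds for the two slots gives $x^2\le(x-\rho/2+\rho u)(x+\rho/2)$, or

$$u\ge\frac{\rho}{4x+2\rho}. \tag{11}$$

On the second hop, (7) gives

$$2(1+M)=x^2\le(2-u)\big(1+M+u+2\sqrt{Mu}\big)\le2(1+M)-u(M-1)+4\sqrt{Mu},$$

and hence

$$u\le\frac{16M}{(M-1)^2}. \tag{12}$$

As $x\to\infty$, the bound in (11) is asymptotic to $\rho/(4x)$, while the bound in (12) is asymptotic to $32/x^2$. They are incompatible for large $x$, and then $T_{\rm su}<\log x\le T^*$. ∎
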